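# Technical Note—How Many Perturbation Directions Does Finite-Difference Stochastic Approximation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a smooth, strongly convex function of $d$ variables from noisy finite differences taken along a fixed set of $N$ directions. The Kiefer-Wolfowitz algorithm has $N=d$, and simultaneous perturbation stochastic approximation (SPSA) has $N=2^{d-1}$. For every $N$ in between, we show that order $d^3\epsilon^{-4}/\log(eN/d)$ measurements are necessary and sufficient for a worst-case root-mean-square error of $\epsilon$. The lower bound holds for every direction set and allows centers, perturbation sizes, and directions within the set to be chosen adaptively. Thus, Hadamard and other cycles of length $O(d)$ improve on coordinate differences by at most a constant factor, and the $d$-fold saving of SPSA requires exponentially many directions. When the Hessian is Lipschitz, the saving obeys the same law, up to an iterated logarithm, until it reaches $\sqrt d$.

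**Keywords:** stochastic approximation • finite differences • simultaneous perturbation • deterministic perturbations • minimax lower bound

## 1. Introduction

The gradient of a noisy black-box function is usually estimated either one coordinate at a time, as in Kiefer and Wolfowitz (1952) (KW), or along a random direction, as in the SPSA algorithm of Spall (1992). Hu and Fu (2024) compare upper bounds for the two approaches when third derivatives are bounded. In line with Berahas et al. (2022) and Scheinberg (2022), they conclude that random directions do not improve on an optimally tuned KW algorithm. However, SPSA differs from KW in three ways: it moves all coordinates at once, it is random, and it draws on exponentially many directions. Deterministic versions of SPSA often keep only the first feature, cycling through fewer than $2d$ Hadamard directions (Bhatnagar et al. 2003) or $d+1$ circulant ones (Chandramouli et al. 2017); see also Prashanth et al. (2020). This note asks what the third feature is worth. How fast can a finite-difference method converge if it has only $N$ directions?

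We show that, under smoothness and strong convexity, the best possible saving in measurements relative to KW is of exact order $\log(eN/d)$ for $d\le N\le 2^d$. With a Lipschitz Hessian, the saving is again at most of this order, and a sparse scheme attains it up to an iterated logarithm until it reaches $\sqrt d$. In particular, the conclusion of Hu and Fu (2024) holds, up to a constant, against every finite-difference method with $O(d)$ directions.

For unrestricted methods, the number of measurements needed for root-mean-square error $\epsilon$ is known to be of order $d^2\epsilon^{-4}$ (Shamir 2013, Akhavan et al. 2024). It is $d^2\epsilon^{-3}$ when the Hessian is Lipschitz (Akhavan et al. 2024, Zhang et al. 2026). For polynomially many directions, our lower bounds exceed these by factors of order $d/\log d$ and $\sqrt d/\log d$, respectively. The closest results for restricted methods are those of Lam et al. (2021), on gradient estimation from a fixed design; Hu et al. (2016), on abstract biased gradient oracles; and Akhavan and Tsybakov (2025), who note that optimizing coordinates separately is suboptimal for additive functions. An additive example handles an orthogonal basis of directions, but not a larger set. We are not aware of an earlier convergence rate lower bound in terms of the size of an arbitrary direction set. Our hard functions come from the penalized least-squares criteria of model selection (Birgé and Massart 2001), regularized as in Lasry and Lions (1986).

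Section 2 defines the problem and the class of methods. Section 3 proves the lower bound, Section 4 gives algorithms that attain it and discusses the consequences, and Section 5 closes with the questions left open.

## 2. Problem Setting

We seek the minimizer $\theta^*$ of a function $F:\Re^d\to\Re$ with gradient $G$ and Hessian $H$. Vector norms are Euclidean, matrix norms are operator norms, and logarithms are natural. Let $\mathcal C$ be the class of functions satisfying the following three conditions.

**Assumption A1** (Smoothness and Strong Convexity). *$F$ is twice continuously differentiable, and $mI\preceq H(\theta)\preceq MI$ for all $\theta$, where $m>0$ and $\kappa:=M/m\ge2$.*

**Assumption A2** (Initial Distance). *$\|\theta^*\|\le D$, where $D>0$.*

**Assumption A3** (Lipschitz Hessian). *$\|H(\theta)-H(\theta')\|\le L\|\theta-\theta'\|$ for all $\theta\ne\theta'$, where $0<L\le\infty$.*

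Taking $L=\infty$ removes Assumption A3. Hu and Fu (2024) instead bound each third partial derivative by $L$. For smooth functions this is weaker than Assumption A3, so our lower bounds apply to their class as well.

Let $U$ be a finite or countable set of directions, fixed before any measurement is made. At step $k=1,\dots,n$, a *finite-difference method on $U$* chooses a center $x_k\in\Re^d$, a perturbation size $c_k\in\Re$, and a direction $u_k\in U$. It then observes

$$Z_k=F(x_k+c_ku_k)-F(x_k-c_ku_k)+\xi_k, \tag{1}$$

where $\xi_k$ is the difference of two measurement errors. These choices and the final estimate $\hat\theta$ may be any measurable functions of the earlier observations and an independent random seed. In particular, the center need not be the current iterate. Parallel directions are counted only once.

**Assumption A4** (Noise). *Given the seed and the past, $\xi_k$ has mean zero and variance at most $4\sigma^2$, where $\sigma>0$.*

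The upper bounds use only Assumption A4. The lower bounds hold already for independent $N(0,\sigma^2)$ measurement errors, which we call *Gaussian noise*.

## 3. Convergence Rate Lower Bound for General Finite-Difference Methods

It is convenient to charge a method for each direction it uses, with charges that satisfy a Kraft-type inequality.

**Assumption A5** (Direction Budget). *There are a function $\ell:U\to[1,\infty)$ and a number $B<\infty$ such that*

$$\sum_{u\in U}e^{-\ell(u)}\le d\qquad\text{and}\qquad \sum_{k=1}^nE[\ell(u_k)]\le B\quad\text{for every }F\in\mathcal C.$$

If $|U|\le N$ with $N\ge d$, then every method on $U$ satisfies Assumption A5 with

$$\ell\equiv\Lambda:=\log(eN/d),\qquad B=n\Lambda. \tag{2}$$

The main result bounds the error in terms of $B$, whatever the geometry of $U$.

**Theorem 1** (Arbitrary Directions). *Under Gaussian noise, every finite-difference method satisfying Assumption A5 has*

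$$\sup_{F\in\mathcal C}E[\|\hat\theta-\theta^*\|^2]\ge C_0\Psi(B),$$

*where $C_0=1/40000$ and*

$$\Psi(B):=\min\left\{D^2,\ \frac{\sigma d^{3/2}}{m\sqrt B},\ \frac{d}{m^2}\left(\frac{L\sigma^2d}{B}\right)^{2/3}\right\}. \tag{3}$$

**Proof.** We need a function whose gradient is close to the identity map at typical points of a cube, yet varies little along every line parallel to a direction in $U$. The following lemma, proved in the appendix, supplies one.

**Lemma 1.** *Let $\ell\ge1$ and $\sum_{u\in U}e^{-\ell(u)}\le d$. There is an even, infinitely differentiable $Q:\Re^d\to\Re$ such that:*

(a) *$\|\nabla^2Q(z)\|\le1$ and $\|\nabla^2Q(z)-\nabla^2Q(z')\|\le\|z-z'\|$ for all $z,z'$;*

(b) *$\|\nabla Q(z+cu)-\nabla Q(z)\|^2\le320\,\ell(u)$ for all $z\in\Re^d$, $c\in\Re$, and $u\in U$;*

(c) *$E[\|\nabla Q(v)-v\|^2]\le d/169$ whenever $v$ has independent mean-zero components in $[-1,1]$.*

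Set

$$s=\frac{\sigma}{12}\sqrt{\frac dB},\qquad \delta=\min\left\{\frac{mD}{\sqrt d},\ \sqrt{\frac{ms}{8}},\ (Ls^2)^{1/3}\right\},$$

and for $v\in[-1,1]^d$ define

$$F_v(x)=\frac{3m}{4}\|x\|^2+s\left[Q\Big(v+\frac{\delta x}{s}\Big)-Q(v)\right]. \tag{4}$$

Because $\delta^2/s\le m/8$, Lemma 1(a) places the Hessian of $F_v$ between $(11m/8)I$ and $(13m/8)I$. The Lipschitz constant of this Hessian is at most $\delta^3/s^2\le L$. Since $Q$ is even, $\nabla Q(0)=0$, and so $\|\nabla F_v(0)\|=\delta\|\nabla Q(v)\|\le\delta\sqrt d$. The minimizer $\theta_v$ of $F_v$ therefore satisfies

$$\|\theta_v\|\le\frac{8\delta\sqrt d}{11m}\le D. \tag{5}$$

Hence $F_v\in\mathcal C$. The first-order condition reads $(3m/2)\theta_v=-\delta\nabla Q(v+\delta\theta_v/s)$, which together with (5) gives

$$\Big\|\frac{3m}{2\delta}\theta_v+\nabla Q(v)\Big\|\le\frac\delta s\|\theta_v\|\le\frac{\sqrt d}{11}. \tag{6}$$

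Next we show that $v$ is hard to estimate, using the van Trees argument (see Gill and Levit 1995). Draw $v$ from the density $p_0(v)=\prod_i\cos^2(\pi v_i/2)$ on $[-1,1]^d$. Its score $W_0=\nabla\log p_0(v)$ has $E[\|W_0\|^2]=\pi^2d$. Let

$$\mu_k(v)=F_v(x_k+c_ku_k)-F_v(x_k-c_ku_k).$$

Once the seed and the observations are fixed, $(x_k,c_k,u_k)$ does not depend on $v$. Given the seed, the likelihood $p_v$ of the observations is thus proportional to $\prod_k\exp\{-(Z_k-\mu_k(v))^2/(4\sigma^2)\}$, with score

$$W=\nabla_v\log p_v=\frac1{2\sigma^2}\sum_{k=1}^n\xi_k\nabla_v\mu_k(v).$$

By Lemma 1(b), $\|\nabla_v\mu_k(v)\|^2\le320s^2\ell(u_k)$ for every center and perturbation size. The terms of $W$ are martingale differences given $v$. It follows that $E[W_0^TW]=0$ and

$$E[\|W\|^2]\le\frac{160s^2B}{\sigma^2}\le6d. \tag{7}$$

Put $\hat v=-3m\hat\theta/(2\delta)$. We may assume that $\hat v$ is square integrable, for otherwise the error is infinite. The density $p_0$ vanishes on the boundary of the cube, so for a fixed seed and fixed observations, integration by parts yields

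$$\int(\hat v-v)^T\nabla_v(p_0p_v)\,dv=d\int p_0p_v\,dv.$$

Integrating over the observations and the seed gives $E[(\hat v-v)^T(W_0+W)]=d$. By the Cauchy-Schwarz inequality and (7),

$$E[\|\hat v-v\|^2]\ge\frac{d^2}{\pi^2d+6d}\ge\frac d{16}.$$

Finally, write

$$\hat v-v=-\frac{3m}{2\delta}(\hat\theta-\theta_v)-\Big(\frac{3m}{2\delta}\theta_v+\nabla Q(v)\Big)+\big(\nabla Q(v)-v\big).$$

Minkowski's inequality, (6), and Lemma 1(c) imply

$$\frac{3m}{2\delta}\sqrt{E[\|\hat\theta-\theta_v\|^2]}\ge\Big(\frac14-\frac1{11}-\frac1{13}\Big)\sqrt d\ge\frac{\sqrt d}{13},$$

and consequently

$$E[\|\hat\theta-\theta_v\|^2]\ge\frac{\delta^2d}{400m^2}. \tag{8}$$

The definitions of $s$ and $\delta$ give $\delta^2d/m^2\ge\Psi(B)/96$, which completes the proof. □

Theorem 1 covers more than central differences. A forward difference is of the form (1) with a shifted center. Likewise, a batch of measurements at points $x+c_ju_j$ that is used only up to a common additive constant can be simulated from forward differences with noise variance $\sigma^2$. The theorem, with $\sigma/\sqrt2$ in place of $\sigma$, thus applies to higher-order differences, simplex gradients, and slopes fitted by regression on a factorial design.

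For methods that use individual measurements, a restriction on directions means nothing if the centers are free. The bound survives, with one extra term, when the centers are the iterates by which the method is judged.

**Corollary 1** (Individual Measurements). *Suppose that step $k$ reveals $F(x_k+c_ku_k)$ plus an independent $N(0,\sigma^2)$ error, and that Assumption A5 holds. Then*

$$\mathcal E:=\sup_{F\in\mathcal C}\frac1n\sum_{k=1}^nE[\|x_k-\theta^*\|^2]\ge C_0\min\left\{\Psi(B),\ \frac{\sigma d}{m\sqrt n}\right\}.$$

**Proof.** Use the family (4), decreasing $\delta$ if necessary to $(m\sigma/(3\sqrt n))^{1/2}$. If $\mathcal E>\delta^2d/m^2$, the claim holds. Otherwise, (5) gives $\sum_kE[\|x_k\|^2]\le4n\delta^2d/m^2$. By parts (a) and (b) of Lemma 1,

$$\|\nabla_vF_v(x+cu)\|\le s\sqrt{320\,\ell(u)}+\delta\|x\|.$$

The score of the new observations therefore satisfies

$$\sqrt{E[\|W\|^2]}\le\frac1\sigma\Big(s\sqrt{320B}+\frac{2\delta^2\sqrt{nd}}m\Big)\le\Big(\frac{\sqrt{320}}{12}+\frac23\Big)\sqrt d\le\sqrt{6d}.$$

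So (8) holds for $\hat\theta=n^{-1}\sum_kx_k$, and Jensen's inequality finishes the proof. □

When $L<\infty$, the extra term is inactive for all large $n$, because $B\ge n$.

## 4. Gradient Descent Algorithms with a Prescribed Number of Directions

We now show that perturbing $q$ coordinates at a time can divide the noise variance per difference by $q$ while keeping the bias of KW, up to constants. The number of directions required is roughly exponential in $q$.

### 4.1. Block Simultaneous Perturbation

Fix positive integers $q$ and $w\in\{1,q\}$ with $qw\le d$, and let $J=\lceil d/(qw)\rceil$. Add dummy coordinates to bring the total to $Jqw\le2d$. Split the coordinates into $J$ blocks, and split each block into $q$ groups of size $w$.

To draw a direction $u$, select a block uniformly. Then, independently in each of its groups, select one coordinate uniformly and give it a random sign. All other entries are zero, and the dummy entries are discarded. (The pattern of one nonzero entry per group is borrowed from Kane and Nelson 2014.) Each coordinate is perturbed with probability $\rho=1/(Jw)$. With center $\theta$ and perturbation size $c>0$, the gradient estimate is

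$$g=\frac{Z}{2c\rho}\,u, \tag{9}$$

where $Z$ is the difference (1). After $u$ is identified with $-u$, the draw has

$$N_0=Jw^q2^{q-1}\le d(2w)^{q-1} \tag{10}$$

equally likely outcomes.

The *sampled version* uses one draw per iteration. The *cyclic version* averages (9) over all $N_0$ outcomes, taken in a fixed order, and involves no randomization. SPSA is the sampled version with $(q,w)=(d,1)$, and KW is the cyclic version with $(q,w)=(1,1)$. Expectations in the rest of this subsection are conditional on the past.

To bound the bias $b=E[g]-G(\theta)$, let $\omega(r)=\min\{Mr,Lr^2/2\}$. Taylor's theorem shows that every symmetric random vector $y$ with $\|y\|\le r$ satisfies

$$\|E[G(x+y)]-G(x)\|\le\omega(r)\quad\text{for all }x. \tag{11}$$

Fix a coordinate $i$. Given that its block is selected, write $u=u'+u''$, where $u''$ is the contribution of the group containing $i$. The two parts are independent and symmetric. Conditioning on $u_i\ne0$ gives

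$$E[g_i]=E\left[\frac{F(\theta+cu'+ce_i)-F(\theta+cu'-ce_i)}{2c}\right]=E[G_i(\theta+cu'+c\tau e_i)],$$

where $e_i$ is the $i$th unit vector and $\tau$ is independent and uniform on $[-1,1]$. By (11), removing $c\tau e_i$ and then inserting $cu''$ changes this value by at most $2\omega(c)$. The result is the $i$th entry of $E[G(\theta+cu)\mid\text{block}]$, a vector within $\omega(c\sqrt q)$ of $G(\theta)$. Collecting the $d$ coordinates and the $J$ blocks,

$$\|b\|\le\beta:=2\sqrt d\,\omega(c)+\sqrt J\,\omega(c\sqrt q).$$

Since $J\le2d/(qw)$,

$$\beta^2\le12dM^2c^2,\qquad\text{and}\qquad\beta^2\le3dL^2c^4\ \text{ if }w=q. \tag{12}$$

For the second moment we use a Poincaré inequality, as Akhavan et al. (2024) do for spherical directions. The function $f(u)=[F(\theta+cu)-F(\theta-cu)]/(2c)$ is odd, and its gradient is $Mc$-Lipschitz with $\nabla f(0)=G(\theta)$. Condition on the support $S$ of $u$. For $i\in S$, let $f_i(u)$ be half the change in $f$ as $u_i$ goes from $-1$ to $1$. Then $|f_i(u)-\partial_if(u)|\le Mc$, and $\|\nabla f(u)-G(\theta)\|\le Mc\sqrt q$. Because $f(u)$ has conditional mean zero, the Efron-Stein inequality gives

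$$E[f(u)^2\mid S]\le\sum_{i\in S}E[f_i(u)^2\mid S]\le2\sum_{i\in S}G_i(\theta)^2+8qM^2c^2.$$

Averaging over $S$, and using $\|u\|^2\le q$, $q/\rho\le2d$, and Assumption A4, we obtain

$$E[\|g\|^2]\le\frac q{\rho^2}\Big(E[f(u)^2]+\frac{\sigma^2}{c^2}\Big)\le4d\|G(\theta)\|^2+32d^2M^2c^2+\frac{4d^2\sigma^2}{qc^2}. \tag{13}$$

The cyclic estimate $\bar g$ has the same bias. Its $N_0$ noise terms are uncorrelated, so

$$E[\|\bar g\|^2]\le2\|G(\theta)\|^2+2\beta^2+\frac{4d^2\sigma^2}{qc^2N_0}. \tag{14}$$

### 4.2. Finite-Time Bound

Both (13) and (14) have the form $\nu\|G(\theta)\|^2+V$, with $\nu=4d$ and $\nu=2$, respectively. Starting from $\theta_1=0$, run $\theta_{k+1}=\theta_k-a_kg_k$ for $K$ iterations, where $g_k$ is the chosen estimate at $\theta_k$, and return $\hat\theta=\theta_{K+1}$. Following Stich (2019), take

$$a_k=\frac2{mt_k},\qquad t_k=4\nu\kappa+\max\{0,k-\lceil K/2\rceil\}.$$

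**Theorem 2** (Block Directions). *Let $F\in\mathcal C$, let Assumption A4 hold, and run the sampled version with $K=n\ge16d$.*

(a) *If $w=1$ and $c^4=\sigma^2d/(M^2nq)$, then*

$$E[\|\hat\theta-\theta^*\|^2]\le D^2e^{-n/(16\kappa d)}+72\kappa\,\frac{\sigma d^{3/2}}{m\sqrt{nq}}.$$

(b) *If $L<\infty$, $w=q$, $c^6=\sigma^2d/(L^2nq)$, and $n\ge23M^3d\sqrt q/(L^2\sigma)$, then*

$$E[\|\hat\theta-\theta^*\|^2]\le D^2e^{-n/(16\kappa d)}+70\,\frac d{m^2}\left(\frac{L\sigma^2d}{nq}\right)^{2/3}.$$

*Both bounds also hold for the cyclic version with $n=KN_0$ and $K\ge16$, with the first term replaced by $D^2e^{-K/(8\kappa)}$.*

**Proof.** Let $\eta_k=\theta_k-\theta^*$. Assumption A1 implies

$$\eta_k^TG(\theta_k)\ge m\|\eta_k\|^2,\qquad\|G(\theta_k)\|^2\le M\eta_k^TG(\theta_k).$$

Also, $a_k\nu M\le1/2$ and $2\beta\|\eta_k\|\le m\|\eta_k\|^2/2+2\beta^2/m$. Expanding $\|\eta_{k+1}\|^2$ and using these four inequalities gives

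$$E[\|\eta_{k+1}\|^2]\le(1-ma_k)E[\|\eta_k\|^2]+\frac{2a_k\beta^2}m+a_k^2V.$$

Since $(1-2/t)/t+1/t^2\le1/(t+1)$ and $t_{k+1}\le t_k+1$, induction shows that

$$E[\|\eta_k\|^2]\le D^2\prod_{j<k}\Big(1-\frac2{t_j}\Big)+\frac{2\beta^2}{m^2}+\frac{4V}{m^2t_k}.$$

The first $\lceil K/2\rceil$ values of $t_j$ equal $4\nu\kappa$, and $t_{K+1}\ge K/2$. Therefore

$$E[\|\hat\theta-\theta^*\|^2]\le D^2e^{-K/(4\nu\kappa)}+\frac1{m^2}\Big(2\beta^2+\frac{8V}K\Big). \tag{15}$$

Let $A=d^2\sigma^2/(nqc^2)$. For the sampled version, the expression in parentheses in (15) is

$$2\beta^2+\frac{256d^2M^2c^2}n+32A.$$

In case (a), $A=dM^2c^2$, and by (12) the three terms are at most $24A$, $16A$, and $32A$. In case (b), $A=dL^2c^4$, and the condition on $n$ ensures $8qM^2c^4\le\sigma^2$. The three terms are then at most $6A$, $32A$, and $32A$. For the cyclic version, the expression is at most $3\beta^2+32A$, which is at most $68A$ in case (a) and $41A$ in case (b). Substituting the values of $c$ completes the proof. □

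### 4.3. Optimal Number of Measurements

Let $n(\epsilon,N)$ be the least $n$ for which some finite-difference method, on some set of at most $N$ directions, achieves $E[\|\hat\theta-\theta^*\|^2]\le\epsilon^2$ for all $F\in\mathcal C$ and all noise satisfying Assumption A4. Recall that $\Lambda=\log(eN/d)$.

**Corollary 2** (Directions Versus Measurements). *There are positive constants $C_1,C_2,\epsilon_0$, depending only on $(m,M,L,D,\sigma)$, such that the following hold for all $d\le N\le2^d$ and $0<\epsilon\le\epsilon_0$.*

(a) *If $L=\infty$, then*

$$C_1\frac{d^3}{\Lambda\epsilon^4}\le n(\epsilon,N)\le C_2\frac{d^3}{\Lambda\epsilon^4}.$$

(b) *If $L<\infty$, then*

$$C_1\frac{d^{5/2}}{\Lambda\epsilon^3}\le n(\epsilon,N)\le C_2\frac{d^{5/2}}{\epsilon^3}\max\left\{\frac{\log(2\Lambda)}\Lambda,\ \frac1{\sqrt d}\right\}.$$

**Proof.** Take $\epsilon_0^2<\min\{1,C_0D^2\}$. By Theorem 1 and (2), the second or third term of $\Psi(n\Lambda)$ must be at most $\epsilon^2/C_0$. This gives both lower bounds, because $d^{5/2}\epsilon^{-3}\le d^3\epsilon^{-4}$.

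For the upper bound in (a), take $w=1$ and $q=\min\{d,1+\lfloor\log_2(N/d)\rfloor\}$. Then $N_0\le N$ by (10), and $q\ge\Lambda/2$.

For (b), let $w=q$ be the largest integer with $q\le\sqrt d$ and $d(2q)^{q-1}\le N$. Either $q=\lfloor\sqrt d\rfloor$, or $\Lambda<1+q\log(2q+2)$. In the latter case, $q\ge\Lambda/(2\log(2\Lambda+2))$.

Now apply Theorem 2 with $n=\lceil Cd^3/(q\epsilon^4)\rceil$ in (a) and $n=\lceil Cd^{5/2}/(q\epsilon^3)\rceil$ in (b). In both cases $n\ge Cd^2\epsilon^{-3}$. For a large enough constant $C$, the conditions on $n$ hold and each term of the error bound is at most $\epsilon^2/2$. □

The cap $\sqrt d$ in (b) is unavoidable. For $(m,M,L,D,\sigma)=(1,3,1,1,1)$, Zhang et al. (2026, theorem 3.2) prove that the minimax expected objective error of unrestricted algorithms after $T$ Gaussian measurements is of order $\min\{1,(d^2/T)^{2/3}\}$. For these parameters, $n(\epsilon,N)$ is therefore of order $d^{5/2}\epsilon^{-3}/\min\{\Lambda,\sqrt d\}$, up to the factor $\log(2\Lambda)$.

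### 4.4. Observations

The bounds have the following consequences for worst-case performance.

(i) *Short cycles do no better than KW.* With $N=O(d)$, as for Hadamard and circulant sequences, the saving over KW is at most a constant. With $N$ polynomial in $d$, it is $O(\log d)$. Averaging, adaptive tuning, and random displacement of the centers cannot change this. When $L=\infty$, the $d$-fold saving of SPSA requires $\log N$ to be of order $d$. When $L<\infty$, a $\sqrt d$-fold saving requires $\log N$ to be at least of order $\sqrt d$, and order $\sqrt d\log d$ suffices.

(ii) *The conclusion of Hu and Fu (2024) is a property of small direction sets.* Their optimally tuned KW bound is of order $d^{1/2}\sigma^{2/3}k^{-\alpha/3}$ after $k=n/d$ iterations with step-size exponent $\alpha$. As $\alpha\to1$, its square becomes the last term of (3) with $B=n$. So this bound is sharp for all methods with $O(d)$ directions. The conclusion does not extend to SPSA at every accuracy. Theorem 2(a) uses no third derivatives, so SPSA needs $O(d^2\epsilon^{-4})$ measurements on their class, whereas polynomially many directions need at least order $d^{5/2}\epsilon^{-3}/\log d$. The former is smaller when $\epsilon$ is large compared with $d^{-1/2}\log d$.

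(iii) *Randomization makes a large direction set usable.* The cyclic version has the same leading error term as the sampled one, but it must have time to finish its cycles. Any sequence of $n\ge d$ directions fixed in advance, periodic or not, has $N\le n$ and hence saves at most order $\log(en/d)$. If the sequence is generated from a seed of $r$ bits, then $N\le n2^r$ and the saving is $O(r+\log(en/d))$. For $L=\infty$ and polynomial $n$, matching SPSA thus requires a seed of order $d$ bits.

(iv) *Entropy can replace cardinality.* Suppose that each $u_k$ has a discrete law $P$ with Shannon entropy $h$. Assumption A5 holds with $\ell(u)=\max\{1,\log(e/(dP(u)))\}$ and $B=n(1+h)$. The saving over KW is then $O(1+h)$, even if $P$ has infinite support.

(v) *More smoothness does not remove the restriction.* The function $Q$ is a Gaussian smoothing of a function whose Hessian has norm at most one. Its derivatives of order $p\ge3$ along unit vectors are therefore bounded by a constant depending only on $p$, and those of $F_v$ by that constant times $\delta^p/s^{p-1}$. If Assumption A3 is replaced by a bound on these derivatives, the same proof applies, and the last term of (3) becomes of order $d(d/B)^{(p-1)/p}$. The directions again enter only through $B=n\Lambda$.

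## 5. Conclusions

For smooth, strongly convex objectives, the best worst-case saving that $N$ perturbation directions offer over coordinate differences is of order $\log(eN/d)$. Perturbing all coordinates at once gives no such saving by itself. The advantage of SPSA depends on the exponential size of its direction set, which random sampling lets it use without enumeration.

These are worst-case statements, and they do not rule out good performance of a short cycle on a particular objective. Nor do they restrict methods that construct arbitrary new directions from the data. Two quantitative gaps remain. With a Lipschitz Hessian, our upper and lower bounds differ by the factor $\log(2\Lambda)$, and we do not know which is tight. Without that assumption, the bounds match in $d$, $N$, and $\epsilon$, but not in the condition number $\kappa$.

## Appendix. Proof of Lemma 1

For a finite, possibly empty, set $S\subseteq U$, let $P_S$ be the orthogonal projection onto its span, and let $\ell(S)=\sum_{u\in S}\ell(u)$. Define

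$$\varphi(y)=\sup_S\Big\{\tfrac12\|P_Sy\|^2-40\,\ell(S)\Big\}.$$

This function is convex and even, and $0\le\varphi(y)\le\|y\|^2/2$. Let

$$Q_0(y)=\tfrac12\|y\|^2-\varphi(y)=\inf_S\Big\{\tfrac12\operatorname{dist}(y,\operatorname{span}S)^2+40\,\ell(S)\Big\}.$$

For $u\in U$, the distance from $y+cu$ to the span of $S\cup\{u\}$ is at most the distance from $y$ to the span of $S$. Using this in both directions gives

$$|Q_0(y+cu)-Q_0(y)|\le40\,\ell(u)\quad\text{for all }y,\ c. \tag{A.1}$$

We smooth $Q_0$ in two steps, each of which preserves a bound of this form. First, let

$$\varphi_1(z)=\min_y\Big\{\varphi(y)+\tfrac12\|z-y\|^2\Big\}.$$

As the Moreau envelope of a convex function, $\varphi_1$ is convex and has a 1-Lipschitz gradient (Moreau 1965). It is also even, with $0\le\varphi_1\le\varphi$. Substituting $y=z/2+h$ shows that

$$Q_1(z):=\tfrac12\|z\|^2-2\varphi_1(z)=2\max_h\big\{Q_0(z/2+h)-\|h\|^2\big\}.$$

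By the first expression, $\nabla Q_1$ is Lipschitz and $-I\preceq\nabla^2Q_1\preceq I$ almost everywhere. By the second expression and (A.1), $|Q_1(z+cu)-Q_1(z)|\le80\,\ell(u)$.

Second, let $\zeta$ be a standard normal vector and put

$$\psi(z)=E[\varphi_1(z+\zeta)],\qquad Q(z)=E[Q_1(z+\zeta)]=\tfrac12\|z\|^2+\tfrac d2-2\psi(z).$$

Then $Q$ is even and infinitely differentiable.

*Part (a).* We have $\nabla^2Q(z)=E[\nabla^2Q_1(z+\zeta)]$, so $\|\nabla^2Q\|\le1$. Moreover, $\|\nabla^2Q(z)-\nabla^2Q(z')\|$ is at most the $L^1$ distance between the $N(z,I)$ and $N(z',I)$ densities. That distance is at most $E[|\zeta_1|]\,\|z-z'\|\le\|z-z'\|$.

*Part (b).* The function $R(z)=Q(z+cu)-Q(z)$ satisfies $|R|\le80\,\ell(u)$ and $\|\nabla^2R\|\le2$. For a unit vector $h$ and $t>0$, Taylor's theorem gives

$$|h^T\nabla R(z)|\le\frac{|R(z+th)-R(z-th)|}{2t}+t\le\frac{80\,\ell(u)}t+t.$$

Taking $t=\sqrt{80\,\ell(u)}$ yields $\|\nabla R(z)\|^2\le320\,\ell(u)$.

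*Part (c).* Since $\psi$ is nonnegative and has a 1-Lipschitz gradient,

$$0\le\psi(z-\nabla\psi(z))\le\psi(z)-\tfrac12\|\nabla\psi(z)\|^2.$$

Let $y=v+\zeta$, with $\zeta$ independent of $v$. Then

$$E[\|\nabla Q(v)-v\|^2]=4E[\|\nabla\psi(v)\|^2]\le8E[\psi(v)]\le8E[\varphi(y)]. \tag{A.2}$$

By Hoeffding's lemma, $E[e^{h^Ty}]\le e^{\|h\|^2}$ for every $h\in\Re^d$. If $\zeta'$ is a further independent standard normal vector, it follows that

$$E\big[e^{\|P_Sy\|^2/8}\big]=E\big[e^{(P_S\zeta')^Ty/2}\big]\le E\big[e^{\|P_S\zeta'\|^2/4}\big]\le2^{|S|/2}.$$

Applying Jensen's inequality and bounding the supremum in $\varphi$ by a sum, we obtain

$$e^{E[\varphi(y)]/4}\le\sum_S2^{|S|/2}e^{-10\ell(S)}=\prod_{u\in U}\big(1+\sqrt2\,e^{-10\ell(u)}\big)\le\exp\big(\sqrt2\,e^{-9}d\big),$$

where the last step uses $\ell\ge1$ and $\sum_ue^{-\ell(u)}\le d$. The right-hand side of (A.2) is thus at most $32\sqrt2\,e^{-9}d<d/169$. □

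## References

Akhavan A, Tsybakov AB (2025) Gradient-free stochastic optimization for additive models. *Automation Remote Control* 86(9):817–830.

Akhavan A, Chzhen E, Pontil M, Tsybakov AB (2024) Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. *J. Machine Learn. Res.* 25(370):1–50.

Berahas AS, Cao L, Choromanski K, Scheinberg K (2022) A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.* 22(2):507–560.

Bhatnagar S, Fu MC, Marcus SI, Wang IJ (2003) Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM Trans. Model. Comput. Simulation* 13(2):180–209.

Birgé L, Massart P (2001) Gaussian model selection. *J. Eur. Math. Soc.* 3(3):203–268.

Chandramouli K, Prabuchandran KJ, Reddy DSK, Bhatnagar S (2017) Generalized deterministic perturbations for stochastic gradient search. Preprint, arXiv:1702.06250.

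Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli* 1(1–2):59–79.

Hu J, Fu MC (2024) Technical note—On the convergence rate of stochastic approximation for gradient-based stochastic optimization. *Oper. Res.*, https://doi.org/10.1287/opre.2023.0055.

Hu X, Prashanth LA, György A, Szepesvári C (2016) (Bandit) convex optimization with biased noisy gradient oracles. *Proc. Machine Learn. Res.* 51:819–828.

Kane DM, Nelson J (2014) Sparser Johnson-Lindenstrauss transforms. *J. ACM* 61(1):Article 4.

Kiefer J, Wolfowitz J (1952) Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23(3):462–466.

Lam H, Li H, Zhang X (2021) Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. *Oper. Res. Lett.* 49(1):40–47.

Lasry JM, Lions PL (1986) A remark on regularization in Hilbert spaces. *Israel J. Math.* 55(3):257–266.

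Moreau JJ (1965) Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93:273–299.

Prashanth LA, Bhatnagar S, Bhavsar N, Fu M, Marcus SI (2020) Random directions stochastic approximation with deterministic perturbations. *IEEE Trans. Automat. Control* 65(6):2450–2465.

Scheinberg K (2022) Finite difference gradient approximation: To randomize or not? *INFORMS J. Comput.* 34(5):2384–2388.

Shamir O (2013) On the complexity of bandit and derivative-free stochastic convex optimization. *Proc. Machine Learn. Res.* 30:3–24.

Spall JC (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37(3):332–341.

Stich SU (2019) Unified optimal analysis of the (stochastic) gradient method. Preprint, arXiv:1907.04232.

Zhang H, Wu W, Zhang C, Li Y, Zheng C, Fang C, Li H, Lin Z (2026) Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. Preprint, arXiv:2610.00276.
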